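\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}

\begin{document}
\title{The Price of Disagreement in Decentralized Gradient Coding: An Exact Rate--Variance Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
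\maketitle

\begin{abstract}
In this paper, we study gradient coding on a network without a fusion center. Exact gradient codes presume that all workers holding a block of data compute the same gradient of it. In a decentralized algorithm these replicas disagree, since every worker has its own iterate and its own samples. We determine the cost of independent disagreement. For every topology, data placement and family of straggler patterns, the broadcast rates and variances attainable by unbiased codes, linear or not, are characterized by a log-determinant program. For $s$ stragglers and $r$ copies of the data, we find the worst case over all placements in closed form. The excess variance decays only as the reciprocal of the rate, and for $r=s+1$ it takes order $s$ bits per coordinate to keep the noise amplification bounded. On general graphs the loss can be almost total: we exhibit networks of $n$ nodes on which one bit per coordinate suffices for identical replicas, while any scheme, biased or not, needs $n^{1-o(1)}$ bits for slightly noisy ones. We also construct a code with coefficients $\pm1$, and use it in a code-based distributed gradient descent algorithm whose mean squared error is $O(1/k)$ under time-varying stragglers.
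\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} problems of learning and estimation over a network ask for the minimizer $\bar\bx$ of a sum
\begin{equation}\label{f.def}
f(\bx)=\sum_{l=1}^m f_l(\bx),\quad \bx\in\R^N,
\end{equation}
where each $f_l$ is determined by one block of data. If the blocks are spread over $n$ workers without repetition, a single slow worker delays the evaluation of $\nabla f$. Gradient coding \cite{tandon} removes this dependence by storing every block several times. If every block has $r$ copies and at most $s<r$ workers straggle, then $N/(r-s)$ numbers per worker are necessary and sufficient for linear codes. This was proved by Ye and Abbe \cite{ye} for a homogeneous placement, and by Jahani-Nezhad and Maddah-Ali \cite{jahani} for every placement.

Atallah, Rahnavard and Sun \cite{codgrad} carried gradient coding over to networks without a fusion center. In their Code-based Distributed Gradient Descent algorithm (CoDGraD), the worker $j$ holds a coded function $g_j=\sum_l b(j,l)f_l$, and the worker $i$ combines the coded gradients of its neighbors with weights $a(i,j)$. The two matrices of coefficients satisfy
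\begin{equation}\label{AB.eq}
\bA\bB=\one_{n\times m}.
\end{equation}
They proved consensus and convergence on static networks, and left time-varying stragglers to future work.

Their setting has a feature that is absent from the centralized one. The identity \eqref{AB.eq} works by cancellation between copies of the same gradient, but in CoDGraD the copies are computed at different iterates. With stochastic gradients they are also computed from different samples. If the worker $j$ holds the \emph{replica} $\bv_{jl}=\bv_l+\be_{jl}$ of the partial gradient $\bv_l$, then the worker $i$ decodes
\begin{equation}\label{error.eq}
\sum_{j,l}a(i,j)b(j,l)\bv_{jl}=\sum_{l}\bv_l+\sum_{j,l}a(i,j)b(j,l)\be_{jl}.
\end{equation}
The condition \eqref{AB.eq} gives no control of the last sum, since the weights have both signs. In this paper, we ask how small the decoding error can be made by any code with a given amount of communication.

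\subsection{Objectives and Contributions}

We measure a code by its rate, the number of nats broadcast per coordinate, and by the variance of the decoded gradient. As is usual for stochastic gradient methods \cite{qsgd}, the decoded gradient is required to be unbiased, and here this must hold for every permitted set of stragglers. Theorem \ref{region.thm} gives the exact region of rates and variances for every network and placement.

Our main result, Theorem \ref{main.thm}, is the counterpart of the bound $N/(r-s)$ for disagreeing replicas. At rate $R$, the variance per block exceeds that of unlimited communication by exactly
\begin{equation}\label{Psi.def}
\Psi(R)=\frac1r\min_{0<R_0<R}\Big\{\frac{1}{e^{2R_0}-1}+\frac{\beta^2}{2(R-R_0)}\Big\}
\end{equation}
in the worst case over all placements, where
\begin{equation}\label{beta.def}
\beta=\sum_{i=1}^s\sqrt{c_i}\quad{\rm and}\quad c_i=\binom si\Big/\binom{r-1}{i}.
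\end{equation}
For $r=s+1$ we have $\beta=s$, and $\Psi(R)$ is of order $s/R$. For $r\ge 2s+1$, a constant rate brings every placement within a constant factor of averaging all surviving replicas. Theorem \ref{linear.thm} gives the corresponding law for linear codes, including exact ones.

On a general graph a worker may miss far more than $r$ others. Theorem \ref{fragile.thm} shows that disagreement can then raise the rate from one bit to $n^{1-o(1)}$ bits, even if bias is allowed. Finally, Theorem \ref{convergence.thm} gives a version of CoDGraD that converges for every placement when each worker misses a different set of $s$ workers in every iteration.

Approximate gradient codes have been studied in \cite{raviv,bitar,glasgow}, on decentralized networks in \cite{li}, and recently under communication constraints in \cite{munim,song}. Where those codes are unbiased, it is on average over random stragglers. Numerical stability of exact codes is considered in \cite{charalambides,kadhe}. To our knowledge, no converse for gradient coding with disagreeing replicas has appeared before.

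The closest work in information theory is on the Gaussian CEO problem \cite{viswanathan,oohama}, where a $1/R$ law also appears, and on its version with failing encoders \cite{chen}. The Fisher information argument behind Theorem \ref{region.thm} comes from that literature, see in particular \cite{ekrem} and also \cite{barnes}. The direct part uses the channel simulation of \cite{lielgamal}. What is specific to our problem is that each worker sees only its own blocks, and that one message must serve many decoders of the same sum. The main new steps are the code \eqref{code.def} and the matching test vectors of Proposition \ref{test.pr}. These vectors refine Khrapchenko's counting argument \cite{khrapchenko}, in the manner of the adversary bound for span programs \cite{reichardt}.

\subsection{Organization and notations}
Section \ref{model.sec} formulates the problem and characterizes the rate--variance region. Sections \ref{main.sec} and \ref{linear.sec} treat $s$ stragglers, and Section \ref{fragile.sec} treats general graphs. Section \ref{convergence.sec} contains the algorithm, and Section \ref{conclusion.sec} concludes. The propositions are proved in the Appendix.

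We write $[n]=\{1,\dots,n\}$, $\#S$ for the cardinality of $S$, $\one$ for the all-one vector, and $\one_{n\times m}$ for the all-one matrix. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the Euclidean or operator norm, the Frobenius norm, and the positive semidefinite order. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. One bit is $\ln 2$ nats.

\section{Gradient Coding with Disagreeing Replicas}\label{model.sec}

A \emph{placement} assigns to each block $l\in[m]$ the set $S_l\subset[n]$ of workers holding it. Set $\Lambda_j=\{l:\ j\in S_l\}$ and $m_j=\#\Lambda_j$. Let $\mathcal F$ be the family of sets $\Gamma\subset[n]$ from whose broadcasts the gradient has to be decoded. On a static graph, $\mathcal F$ consists of the closed neighborhoods. With stragglers, it consists of all sets that some worker may hear.

Let $\bV$ be the $N\times m$ matrix with columns $\bv_l$, so that the full gradient is $\bV\one$. Let $\bV_j$ be the $N\times m$ matrix with columns $\bv_{jl}=\bv_l+\be_{jl}$ for $l\in\Lambda_j$, and zero columns otherwise. For deterministic $\bV$, we call the input \emph{admissible} if $\bV_1,\dots,\bV_n$ are independent and
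\begin{equation}\label{admissible.def}
\Ex\,\bv_{jl}=\bv_l,\qquad \Ex\,\bV_j^T\bV_j\preceq N\bI .
\end{equation}
The second condition fixes the scale: every unit combination of the replicas at a worker has mean power at most one per coordinate. By \emph{Gaussian errors of variance $\sigma^2$} we mean that the $\be_{jl}$ are independent $\mathcal N({\bf 0},\sigma^2\bI)$ vectors, independent of $\bV$.

All workers share a random seed $\omega$ that is independent of the input. In a \emph{code}, the worker $j$ broadcasts a binary word $M_j$, which is any measurable function of $(\bV_j,\omega)$ with a prefix-free range for each $\omega$. For every $\Gamma\in\mathcal F$, a decoder computes $\hat\by_\Gamma\in\R^N$ from $\omega$ and $M_j$, $j\in\Gamma$. The code has \emph{rates} $R_j$ and \emph{variances} $D_\Gamma$ if, for every admissible input, the mean length of $M_j$ is at most $NR_j$ nats and
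\begin{equation}\label{code.req}
\Ex\,\hat\by_\Gamma=\bV\one,\qquad \Ex\|\hat\by_\Gamma-\bV\one\|^2\le ND_\Gamma .
\end{equation}
Positive numbers $R_j$ and $D_\Gamma$ are \emph{achievable} if for every $\epsilon>0$ there is a code, in some dimension $N$, with rates $R_j+\epsilon$ and variances $D_\Gamma+\epsilon$.

\begin{thm}\label{region.thm}
The rates $R_j$, $j\in[n]$, and variances $D_\Gamma$, $\Gamma\in\mathcal F$, are achievable if and only if there exist $m\times m$ matrices ${\bf 0}\preceq\bF_j\prec\bI$, vanishing outside $\Lambda_j\times\Lambda_j$, such that
\begin{equation}\label{region.eq}
-\tfrac12\ln\det(\bI-\bF_j)\le R_j\quad{\rm and}\quad D_\Gamma\sum_{j\in\Gamma}\bF_j\succeq\one_{m\times m}
\end{equation}
for all $j\in[n]$ and $\Gamma\in\mathcal F$.
\end{thm}

Thus the bilinear equation \eqref{AB.eq} is replaced by a convex condition. Write $\bF_\Gamma=\sum_{j\in\Gamma}\bF_j$. The converse rests on the following estimate, which holds in every dimension and is stated in the generality needed later; see Appendix \ref{converse.app} for the proof.

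\begin{prop}\label{converse.pr}
Let the errors be Gaussian of variance $\sigma^2>0$, and let the messages $M_j$ be arbitrary measurable functions of $(\bV_j,\omega)$. Consider one of the following two cases.
\begin{itemize}
\item[(a)] $\bV={\bf 0}$, and the decoders are unbiased for all $\bV$ near ${\bf 0}$. Set $\varkappa=0$.
\item[(b)] $\bV$ is a standard Gaussian matrix, and the decoders are arbitrary. Set $\varkappa=1$.
\end{itemize}
Assume that $\Ex\|\hat\by_\Gamma-\bV\one\|^2\le ND_\Gamma$. Then there exist matrices ${\bf 0}\preceq\bF_j\preceq\bI$, vanishing outside $\Lambda_j\times\Lambda_j$, such that
\begin{equation}\label{converse.eq}
\sigma^2(\one^T\bu)^2\le D_\Gamma\big(\bu^T\bF_\Gamma\bu+\varkappa\sigma^2\|\bu\|^2\big),\quad \bu\in\R^m,\ \Gamma\in\mathcal F.
\end{equation}
If $M_j$ is a prefix-free word of mean length at most $NR_j$ nats, then
\begin{equation}\label{converse.rate}
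\tr\bF_j\le-\ln\det(\bI-\bF_j)\le 2R_j.
\end{equation}
If, in case (a), $M_j$ consists of at most $\rho N$ linear functionals of $\bV_j$ for each $\omega$, then $\tr\bF_j\le\rho$.
\end{prop}

For the direct part, a worker forms any number of coded gradients and describes all of them coarsely; see Appendix \ref{direct.app}.

\begin{prop}\label{direct.pr}
Let $\bB_j$ be matrices with $m$ rows, which vanish outside the rows $\Lambda_j$, and let the vectors $\ba_{\Gamma,j}$ satisfy $\sum_{j\in\Gamma}\bB_j\ba_{\Gamma,j}=\one$ for all $\Gamma\in\mathcal F$. Then for every $N\ge2$ there is a code with
\begin{equation}\label{direct.eq}
R_j=\tfrac12\ln\det(\bI+\bB_j^T\bB_j)+O\Big(\frac{\ln N}{N}\Big),\qquad
D_\Gamma=\sum_{j\in\Gamma}\big(\|\bB_j\ba_{\Gamma,j}\|^2+\|\ba_{\Gamma,j}\|^2\big).
\end{equation}
Given the replicas, the mean of $\hat\by_\Gamma$ is $\sum_{j\in\Gamma}\bV_j\bB_j\ba_{\Gamma,j}$.
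\end{prop}

\begin{proof}[Proof of Theorem \ref{region.thm}]
Gaussian errors of variance $\sigma^2<1$ give admissible inputs for all $\bV$ near ${\bf 0}$. Hence Proposition \ref{converse.pr}(a) applies to a code with rates $R_j+\epsilon$ and variances $D_\Gamma+\epsilon$. Let $\sigma\to1$ and $\epsilon\to0$, and pass to a convergent subsequence of the matrices $\bF_j$. The limit satisfies \eqref{region.eq}, and $\bF_j\prec\bI$ because $\det(\bI-\bF_j)\ge e^{-2R_j}$.

Conversely, assume \eqref{region.eq}. Then $\one$ is orthogonal to the kernel of $\bF_\Gamma$, so that $\bF_\Gamma\bu=\one$ for some $\bu=\bu_\Gamma$. From $(\one^T\bu)^2\le D_\Gamma\bu^T\bF_\Gamma\bu=D_\Gamma\one^T\bu$ we get $\bu^T\bF_\Gamma\bu\le D_\Gamma$. Take
$$\bB_j=\big(\bF_j(\bI-\bF_j)^{-1}\big)^{1/2}\quad{\rm and}\quad \ba_{\Gamma,j}=\big(\bF_j(\bI-\bF_j)\big)^{1/2}\bu .$$
Then $\bB_j\ba_{\Gamma,j}=\bF_j\bu$, $\bI+\bB_j^T\bB_j=(\bI-\bF_j)^{-1}$, and $\|\bB_j\ba_{\Gamma,j}\|^2+\|\ba_{\Gamma,j}\|^2=\bu^T\bF_j\bu$. Proposition \ref{direct.pr} completes the proof.
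\end{proof}

\section{Rate--Variance Trade-off for $s$ Stragglers}\label{main.sec}

In this section and the next, we fix integers $1\le s<r$, assume that $\#S_l=r$ for all $l$, and take $\mathcal F=\{\Gamma:\ \#\Gamma\ge n-s\}$. We write $T=[n]\setminus\Gamma$ for the stragglers. As in \cite{codgrad}, they include the workers that are not adjacent to the decoder.

Since $\bF_\Gamma\preceq{\rm diag}(\#(S_l\cap\Gamma))_{l\in[m]}$, Theorem \ref{region.thm} shows that no code has variance below
\begin{equation}\label{Dinfty.def}
D_\Gamma^\infty=\sum_{l=1}^m\frac1{\#(S_l\cap\Gamma)} .
\end{equation}
This is the variance of a decoder that sees all surviving replicas and averages them block by block. The \emph{excess variance} of a placement at rate $R$ is the infimum of all $\eta>0$ such that $R_j=R$ and $D_\Gamma=D^\infty_\Gamma+m\eta$ are achievable. The \emph{complete placement} has one block for each $r$-element subset of $[n]$.

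\begin{thm}\label{main.thm}
Let $R>0$, and let $\Psi$ be as in \eqref{Psi.def}. The excess variance of every placement at rate $R$ is at most $\Psi(R)$. The excess variance of the complete placement converges to $\Psi(R)$ as $n\to\infty$.
\end{thm}

The code is based on the identity
\begin{equation}\label{identity.eq}
\frac1{r-h}=\sum_{i=0}^h\frac{\binom hi}{r\binom{r-1}i},\quad 0\le h\le r-1,
\end{equation}
which follows by integrating $(1-z)^{r-1-h}=\sum_i\binom hi z^i(1-z)^{r-1-i}$ over $[0,1]$. It writes the ideal weight $1/\#(S_l\setminus T)$ as a sum over the subsets of $S_l\cap T$. The weight is therefore an inner product of a vector known to the sender and a vector known to the decoder.

The converse uses the following test vectors, which are constructed in Appendix \ref{test.app}.

\begin{prop}\label{test.pr}
Consider the complete placement, and fix $y\ge\alpha>0$. There exist vectors $\bu_T\in\R^m$, $\#T=s$, with the following properties. The number $\one^T\bu_T$ does not depend on $T$, and it converges to $(y+\alpha\beta)/r$ as $n\to\infty$. For all matrices $\bF_j\succeq{\bf 0}$ vanishing outside $\Lambda_j\times\Lambda_j$,
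\begin{equation}\label{test.eq}
\binom ns^{-1}\sum_{\#T=s}\ \sum_{j\notin T}\bu_T^T\bF_j\bu_T\le\frac{1+o(1)}{rm}\max_{j}\big\{\alpha^2\tr\bF_j+(y^2-\alpha^2)\tau_j\big\},
\end{equation}
where $\tau_j=\one^T\bF_j\one/m_j$, and the term $o(1)$ depends only on $n$ and $s$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main.thm}]
Let $R_0$ attain the minimum in \eqref{Psi.def}. It exists because the expression tends to infinity at both ends of the interval.

\emph{Upper bound.} Set $\lambda_0=e^{2R_0}-1$ and $\lambda_i=2(R-R_0)\sqrt{c_i}/\beta$ for $1\le i\le s$. Workers without data stay silent. For the others, index the columns of $\bB_j$ by the sets $I\subset[n]\setminus\{j\}$ of size $i=\#I\le s$, and define
\begin{equation}\label{code.def}
\bB_j(l,I)=\theta_{j,i}\,1_{\{I\cup\{j\}\subset S_l\}},\qquad
\ba_{\Gamma,j}(I)=\frac{1_{\{I\subset T\}}}{r\binom{r-1}i\theta_{j,i}},\qquad
\theta_{j,i}^2=\frac{\lambda_i}{m_j\binom{r-1}i}.
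\end{equation}
In words, the worker $j$ describes, for every small set $I$, the sum of its replicas of the blocks that it shares with all members of $I$.

For $j\in S_l\cap\Gamma$, the identity \eqref{identity.eq} with $h=\#(S_l\cap T)$ shows that the $l$-th entry of $\bB_j\ba_{\Gamma,j}$ is $1/\#(S_l\cap\Gamma)$. Hence
$$\sum_{j\in\Gamma}\bB_j\ba_{\Gamma,j}=\one\quad{\rm and}\quad\sum_{j\in\Gamma}\|\bB_j\ba_{\Gamma,j}\|^2=D_\Gamma^\infty.$$
As $\#T\le s$, $c_0=1$ and $\sum_jm_j=rm$, we also have
$$\sum_{j\in\Gamma}\|\ba_{\Gamma,j}\|^2\le\sum_{j\in\Gamma}\frac{m_j}{r^2}\sum_{i=0}^s\frac{c_i}{\lambda_i}\le m\Psi(R).$$
The columns of $\bB_j$ with $\#I=i$ have total squared norm $\lambda_i$, and there is one column with $i=0$. By Hadamard's inequality and $\ln(1+t)\le t$,
$$\ln\det(\bI+\bB_j^T\bB_j)\le\ln(1+\lambda_0)+\sum_{i=1}^s\lambda_i=2R .$$
The first assertion now follows from Proposition \ref{direct.pr}.

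\emph{Lower bound.} Set $\tau=1-e^{-2R_0}$, $y=1/\tau$ and $\alpha=\beta/(2(R-R_0))$. The stationarity of $R_0$ and the definition of $\Psi$ give
\begin{equation}\label{stationary.eq}
\alpha^2=(1-\tau)y^2\quad{\rm and}\quad y+\alpha\beta=1+r\Psi(R).
\end{equation}
In particular $y\ge\alpha$. Suppose that $R_j=R$ and $D_\Gamma=D^\infty_\Gamma+m\eta$ are achievable for the complete placement, and take $\bF_j$ from Theorem \ref{region.thm}. Apply Hadamard's inequality in an orthonormal basis containing the normalized indicator vector of $\Lambda_j$. It yields
$$e^{-2R}\le\det(\bI-\bF_j)\le(1-\tau_j)\exp(\tau_j-\tr\bF_j),$$
and therefore
$$\alpha^2\tr\bF_j+(y^2-\alpha^2)\tau_j\le\alpha^2\big(2R+\ln(1-\tau_j)\big)+y^2\tau_j .$$
The right hand side is concave in $\tau_j$. By \eqref{stationary.eq} it is maximal at $\tau_j=\tau$, where it equals $\alpha\beta+y$.

By symmetry, $D_\Gamma$ takes the same value $D$ for all $\Gamma$ of size $n-s$. Averaging $(\one^T\bu_T)^2\le D\,\bu_T^T\bF_\Gamma\bu_T$ over $T$ and using Proposition \ref{test.pr}, we obtain
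$$\frac Dm\ge(1-o(1))\frac{y+\alpha\beta}{r}=(1-o(1))\Big(\frac1r+\Psi(R)\Big).$$
At most a fraction $rs/n$ of the sets $S_l$ meet $T$, so $D^\infty_\Gamma/m\to1/r$. Hence $\eta\ge\Psi(R)-o(1)$.
\end{proof}

\begin{remark}{\rm
From $e^{2R_0}-1\ge2R_0$ we get
$$\frac{\beta^2}{2rR}\le\Psi(R)\le\frac{(1+\beta)^2}{2rR}.$$
Let $r=s+1$. In the worst case, a rate of order $s$ is then necessary and sufficient for variance $O(m)$, which is what an uncoded network without stragglers has. A rate of order $s^2$ is necessary and sufficient for variance $O(D^\infty_\Gamma)$. If $r\ge2s+1$, then $c_i\le2^{-i}$ and $\beta\le1+\sqrt2$, so every placement achieves $D_\Gamma=(1+6/R)D^\infty_\Gamma$.

The penalty depends on the placement. If any two sets $S_l$ are equal or disjoint, as for the fractional repetition code of \cite{tandon}, one constant column per worker in Proposition \ref{direct.pr} gives $D_\Gamma=D_\Gamma^\infty/(1-e^{-2R})$. Theorem \ref{main.thm} matters when the placement is dictated by the network, as in \cite{codgrad,jahani}.}
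\end{remark}

\section{Variance of Linear Gradient Codes}\label{linear.sec}

In this section, we return to the usual model in which real numbers are transmitted. A \emph{linear code of length $\rho$} broadcasts at most $\rho N$ linear functionals of $\bV_j$, which may depend on the seed. It is \emph{exact} if $\hat\by_\Gamma=\bV\one$ for every seed whenever the replicas agree. Set $d=r-s$.

\begin{thm}\label{linear.thm}
\begin{itemize}
\item[(i)] For every placement there are random coefficients $b(j,l)=\pm1$, $l\in\Lambda_j$, and $a_\Gamma(j)=\pm2/(d+1)$, $j\in\Gamma$, independent for different $j$, such that
\begin{equation}\label{sign.eq}
\Ex\,a_\Gamma(j)b(j,l)=\frac1{\#(S_l\cap\Gamma)},\quad j\in S_l\cap\Gamma .
\end{equation}
The code of length one given by $\hat\by_\Gamma=\sum_{j\in\Gamma}a_\Gamma(j)\sum_{l\in\Lambda_j}b(j,l)\bv_{jl}$ satisfies \eqref{code.req} with
$$D_\Gamma=\frac4{(d+1)^2}\sum_{j\in\Gamma}m_j\le\frac{4rm}{(d+1)^2}.$$
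\item[(ii)] Let $\rho\ge2/d$. For every placement and all large $N$ there is an exact linear code of length $\rho$ such that, for every $\bV$ and Gaussian errors of variance $\sigma^2$,
$$\Ex\|\hat\by_\Gamma-\bV\one\|^2\le N\sigma^2\Big(D^\infty_\Gamma+\frac{Crm}{d^2\rho}\Big),$$
where $C$ is an absolute constant.
\item[(iii)] For the complete placement, consider a linear code of length $\rho$ that is unbiased under Gaussian errors of variance one. Its variances at $\bV={\bf 0}$ satisfy
$$\max_\Gamma D_\Gamma\ge(1-o(1))\frac{(1+\beta)^2m}{r\rho}\ge(1-o(1))\frac{rm}{d^2\rho}\quad{\rm as}\ n\to\infty .$$
If $r=s+1$, then $\max_{\#\Gamma=n-s} D_\Gamma\ge(n-s)rm/(n\rho)$ for every $n$.
\end{itemize}
\end{thm}

Part (ii) shows that the reciprocal law can be met with no restriction on the size of the gradients. For $r=s+1$, $\rho=1$ and $\#\Gamma=n-s$, the bounds in (i) and (iii) coincide. The three-node example in \cite{codgrad} is of this type, with $n=m=3$ and $s=1$. By \eqref{error.eq}, its code amplifies errors of unit variance by $69/8$ at the second node, while the optimal value is $4$.

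We need the following deterministic code. It is obtained in Appendix \ref{exact.app} from Gaussian matrices, which were used for gradient coding in \cite{tandon,kadhe}.

\begin{prop}\label{exact.pr}
Let $2/d\le\rho_0\le2$ and $\ell=\lfloor\rho_0N\rfloor$. For all large $N$ there exist $\ell\times N$ matrices $\bB_{j,S}$, $j\in S$, $\#S=r$, and $N\times\ell$ matrices $\bA_{T,j}$, $j\notin T$, $\#T\le s$, such that
$$\sum_{j\in S\setminus T}\bA_{T,j}\bB_{j,S}=\bI,\qquad\|\bA_{T,j}\|^2\le\frac{441}{d\rho_0},\qquad\binom nr^{-1}\sum_S\sum_{j\in S}\|\bB_{j,S}\|_F^2\le\frac{9rN}d .$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{linear.thm}]
(i) We use min-wise hashing \cite{broder} with a random number of repetitions, as in \cite{chierichetti}. Independently for each $j$, draw an integer $Q\ge0$ with generating function
$$\Ex z^Q=\frac{1+z}2\cdot\frac{d+1}{r-(s-1)z},$$
that is, the sum of a fair bit and a geometric variable. Draw uniform permutations $\pi_1,\dots,\pi_Q$ of $[n+s]$, and attach an independent random sign to each $Q$-tuple of elements of $[n+s]$. For nonempty $X\subset[n+s]$, let $\chi_j(X)$ be the sign of the tuple $(\min\pi_1(X),\dots,\min\pi_Q(X))$. Pad $T$ to the $s$-element set $T'=T\cup\{n+1,\dots,n+s-\#T\}$, and define
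\begin{equation}\label{sign.def}
b(j,l)=\chi_j(S_l\setminus\{j\}),\qquad a_\Gamma(j)=\frac{2}{d+1}\chi_j(T').
\end{equation}
Let $j\in S_l\cap\Gamma$ and $h=\#(S_l\cap T)$. One permutation has the same minimum on $S_l\setminus\{j\}$ and on $T'$ with probability $J=h/(r+s-1-h)$. Hence
$$\Ex\,a_\Gamma(j)b(j,l)=\frac{2\,\Ex J^Q}{d+1}=\frac{1+J}{r-(s-1)J}=\frac1{r-h}.$$
This proves \eqref{sign.eq} and the unbiasedness. The terms of $\hat\by_\Gamma$ for different $j$ are independent, and by \eqref{admissible.def} the $j$-th has second moment at most $4Nm_j/(d+1)^2$.

(ii) Take $\rho_0=\min(\rho,2)$ in Proposition \ref{exact.pr}, and relabel the workers by a uniform permutation $\pi$ of $[n]$. The worker $j$ sends $\sum_{l\in\Lambda_j}\bB_{\pi j,\pi S_l}\bv_{jl}$, and the decoder multiplies it by $\bA_{\pi T,\pi j}$. The replica $\bv_{jl}$ thus has the weight $\bW_{jl}=\bA_{\pi T,\pi j}\bB_{\pi j,\pi S_l}$.

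These weights sum to $\bI$ over $j\in S_l\cap\Gamma$, and by symmetry they have the same mean, which must be $\bI/\#(S_l\cap\Gamma)$. As $\pi S_l$ is uniformly distributed, $\Ex\sum_j\|\bW_{jl}\|_F^2\le3969\,rN/(d^2\rho_0)$. Now run $\lfloor\rho/\rho_0\rfloor\ge\rho/(2\rho_0)$ copies with independent permutations, and average the outputs. The resulting code is exact, and its weights satisfy
$$\Ex\sum_{j\in S_l\cap\Gamma}\|\bar\bW_{jl}\|_F^2\le\frac N{\#(S_l\cap\Gamma)}+\frac{7938\,rN}{d^2\rho}.$$
The decoding error is $\sum_{j,l}\bar\bW_{jl}\be_{jl}$, and the claim follows.

(iii) Proposition \ref{converse.pr}(a) gives matrices with $\tr\bF_j\le\rho$. Proposition \ref{test.pr} with $y=\alpha=1$ then gives the first inequality. The second holds because $1+\beta\ge\sum_{i=0}^sc_i=r/d$ by \eqref{identity.eq}.

For $r=s+1$ and $\#T=s$, let $\bu_T$ be instead the indicator vector of the $n-s$ blocks with $S_l\supset T$. For $j\notin T$, the number $\bu_T^T\bF_j\bu_T$ is the diagonal entry of $\bF_j$ at the block $T\cup\{j\}$. Summing \eqref{converse.eq} over $T$ gives
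$$\binom ns(n-s)^2\le n\rho\max_{\#\Gamma=n-s} D_\Gamma,$$
and $\binom ns(n-s)=rm$.
\end{proof}

\section{Sensitivity to Disagreement on General Graphs}\label{fragile.sec}

In this section, each node of an undirected graph decodes from its own replicas and the broadcasts of its neighbors. We take $\bV$ to be a standard Gaussian matrix and drop the requirement of unbiasedness. The estimate ${\bf 0}$ has mean squared error $mN$. We call a scheme \emph{useful} if its mean squared error is at most $mN/2$ at every node.

\begin{thm}\label{fragile.thm}
For arbitrarily large $n$ there are a graph with $n$ nodes and a placement of $m\le n$ blocks with the following properties.
\begin{itemize}
\item[(i)] The equation \eqref{AB.eq} has a solution that matches the graph and the placement. If the replicas agree, there is a useful scheme in which every node broadcasts at most one bit per coordinate.
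\item[(ii)] Under Gaussian errors of variance $\sigma^2>0$, every useful scheme has a node with rate at least $\sigma^2n^{1-o(1)}$. The term $o(1)$ does not depend on $\sigma$ or $N$.
\end{itemize}
\end{thm}

For $\sigma^2=1/10$, sending the signs of all replicas separately is useful, since it gives the error $1-2/(\pi(1+\sigma^2))<1/2$ per block and coordinate. This takes at most $n$ bits per coordinate, so coding then gains at most a factor $n^{o(1)}$.

We use a theorem of Alon, Moitra and Sudakov \cite{ams}: for arbitrarily large $m$ there is a graph $H$ on $[m]$ with $\binom m2-o(m^2)$ edges, whose edge set is a disjoint union of induced matchings, each of size $m^{1-o(1)}$. The scheme in (i) follows the use of such graphs for coded caching in \cite{shanmugam}.

\begin{proof}[Proof of Theorem \ref{fragile.thm}]
Let $w\le m^{1+o(1)}$ be the number of matchings. The network has three kinds of nodes.
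\begin{itemize}
\item A \emph{vertex node} $x\in[m]$ holds the blocks $l$ that are not adjacent to $x$ in $H$, including $l=x$.
\item A \emph{matching node} $z$ holds the blocks that are vertices of the matching $z$. It is joined to the vertex nodes that $z$ covers.
\item An \emph{owner node}, one for each $l\in[m]$, holds only the block $l$. It is joined to all other owner nodes and to all matching nodes.
\end{itemize}
Then $n=2m+w=m^{1+o(1)}$. If $z$ covers $x$, let $z(x)$ be the partner of $x$ in $z$. Since $z$ is induced, $z(x)$ is the only block of $z$ that $x$ does not hold. As $z$ runs over the matchings that cover $x$, the block $z(x)$ runs exactly once over the blocks that $x$ does not hold.

(i) Let the coded function of an owner node or a matching node be the sum of the functions that it holds. By the preceding observation, $g_x=f-\sum_{z\ {\rm covers}\ x}g_z$ involves only blocks held by $x$. A vertex node adds its own coded function to those of its neighbors, and every other node adds the functions of the owners. This solves \eqref{AB.eq}.

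For the one-bit scheme, the owner of $l$ broadcasts ${\rm sign}(\bv_l)$, and a matching node broadcasts the coordinatewise product of the signs of its blocks. Every node then recovers all signs. It outputs $\sqrt{2/\pi}\sum_l{\rm sign}(\bv_l)$, with mean squared error $(1-2/\pi)mN<mN/2$.

(ii) Let $R$ be the largest rate of a matching node. Apply Proposition \ref{converse.pr}(b) to the decoders of the vertex nodes, where the message of $x$ to itself is the whole matrix $\bV_x$. Let $\bu_x$ be the indicator vector of the neighbors of $x$ in $H$. Then $\bu_x^T\bF_x\bu_x=0$, and $\bu_x^T\bF_z\bu_x$ is the diagonal entry of $\bF_z$ at $z(x)$ whenever $z$ covers $x$. Summing \eqref{converse.eq} over $x$ and using \eqref{converse.rate}, we obtain
$$\sigma^2\sum_x(\deg_Hx)^2\le\frac m2\Big(\sum_z\tr\bF_z+\sigma^2\sum_x\deg_Hx\Big)\le mwR+\frac{\sigma^2m^3}2 .$$
The left hand side is at least $(1-o(1))\sigma^2m^3$ by the Cauchy--Schwarz inequality. Hence $R\ge(1/2-o(1))\sigma^2m^2/w\ge\sigma^2n^{1-o(1)}$.
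\end{proof}

\section{Consensus and Convergence Property under Time-Varying Stragglers}\label{convergence.sec}

In this section, we take any placement with $r>s\ge1$ copies of each block. At iteration $k$, the worker $i$ hears a set $\Gamma_i(k)$ of at least $n-s$ workers. These sets are arbitrary and unknown to the senders, but they do not depend on the random choices of the algorithm. No connectivity is assumed.

At every iteration, the workers draw fresh coefficients \eqref{sign.def} from the seed. The worker $j$ broadcasts $\bx_j(k)$ and one coded gradient ${\bf c}_j(k)$, and the worker $i$ updates with $\Gamma=\Gamma_i(k)$:
\begin{equation}\label{algorithm.eq}
\left\{\begin{array}{l}
{\bf c}_j(k)=\displaystyle\sum_{l\in\Lambda_j}b(j,l)\big(\nabla f_l(\bx_j(k))+\be_{jl}(k)\big),\\[3mm]
\bx_i(k+1)=\displaystyle\frac1m\sum_{j\in\Gamma}\Big\{\sum_{l\in\Lambda_j}\frac{\bx_j(k)}{\#(S_l\cap\Gamma)}-\alpha_k\,a_\Gamma(j)\,{\bf c}_j(k)\Big\}.
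\end{array}\right.
\end{equation}
As in CoDGraD, the sign of the decoding coefficient selects a descent or an ascent step. We assume that, given the past, the errors $\be_{jl}(k)$ are centered, independent of each other and of the fresh coefficients, and have second moments at most $\nu^2$. Set
$$\gamma=\frac{4r}{(r-s+1)^2m},\qquad m_*=\max_jm_j,\qquad\zeta^2=\frac1m\sum_{l=1}^m\|\nabla f_l(\bar\bx)\|^2,\qquad\delta(k)=\max_i\Ex\|\bx_i(k)-\bar\bx\|^2 .$$

\begin{thm}\label{convergence.thm}
Let every $f_l$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Take $\alpha_k=1/(\mu(k+a))$ with $a\ge\max\{L/\mu,\ 2+4\gamma m_*L^2/\mu^2\}$. Then for arbitrary initial points,
\begin{equation}\label{convergence.eq}
\delta(k)\le\frac{2\gamma(\nu^2+2m_*\zeta^2)}{\mu^2(k+a)}+\Big(\frac a{k+a}\Big)^{3/2}\delta(0),\quad k\ge0 .
\end{equation}
In particular, $\Ex\|\bx_i(k)-\bx_j(k)\|^2\le4\delta(k)=O(1/k)$ for all $i,j$.
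\end{thm}

\begin{proof}
The map $\Phi_l(\bx)=\bx-\alpha_k\nabla f_l(\bx)$ is $(1-\mu\alpha_k)$-Lipschitz because $\alpha_k\le1/L$, and $\sum_l\Phi_l(\bar\bx)=m\bar\bx$. By \eqref{sign.eq}, the mean of $\bx_i(k+1)-\bar\bx$ given the past is the convex combination
$$\frac1m\sum_{l=1}^m\ \sum_{j\in S_l\cap\Gamma}\frac{\Phi_l(\bx_j(k))-\Phi_l(\bar\bx)}{\#(S_l\cap\Gamma)} .$$
Its weights are deterministic, so its second moment is at most $(1-\mu\alpha_k)^2\delta(k)$.

Given the past, the terms $a_\Gamma(j){\bf c}_j(k)$ are independent. The expected conditional variance of $\bx_i(k+1)$ is therefore at most
$$\frac{4\alpha_k^2}{(r-s+1)^2m^2}\sum_{j=1}^n\sum_{l\in\Lambda_j}\big(\nu^2+m_*\Ex\|\nabla f_l(\bx_j(k))\|^2\big)\le\gamma\alpha_k^2\big(\nu^2+2m_*\zeta^2+2m_*L^2\delta(k)\big).$$
Write $t=k+a$ and $c=\gamma(\nu^2+2m_*\zeta^2)/\mu^2$. By the choice of $a$, the two bounds add up to
$$\delta(k+1)\le\Big(1-\frac3{2t}\Big)\delta(k)+\frac c{t^2}.$$
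The estimate \eqref{convergence.eq} follows by induction, since $(1-\frac3{2t})\frac2t+\frac1{t^2}\le\frac2{t+1}$ and $0\le1-\frac3{2t}\le(\frac t{t+1})^{3/2}$.
\end{proof}

\section{Conclusions}\label{conclusion.sec}

In this paper, we determined the trade-off between rate and variance for unbiased gradient coding with independently disagreeing replicas. It is given by a convex program on every network, and by the function $\Psi$ in the worst case for $s$ stragglers. The solvability of $\bA\bB=\one_{n\times m}$ says little about it, since a network with an exact one-vector code may need almost $n$ bits per coordinate once its replicas are noisy.

The lower bounds concern one exchange of messages. They do not apply to protocols that relay messages or report the stragglers back to the senders. The exact constants refer to the normalization \eqref{admissible.def}, and the extremal placement in Theorem \ref{main.thm} has $\binom nr$ blocks. The exact number of bits at a prescribed large signal-to-noise ratio remains open.

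\appendices

\section{Proof of Proposition \ref{converse.pr}}\label{converse.app}
Let $\bE_j$ have the columns $\be_{jl}$ for $l\in\Lambda_j$, and zero columns otherwise. Define
$$\hat\bE_j=\Ex[\bE_j\mid\bV,\omega,M_j]\quad{\rm and}\quad\bF_j=\frac1{N\sigma^2}\Ex\,\hat\bE_j^T\hat\bE_j .$$
On the columns $\Lambda_j$ we have $\Ex(\bE_j-\hat\bE_j)^T(\bE_j-\hat\bE_j)=N\sigma^2(\bI-\bF_j)$, so ${\bf 0}\preceq\bF_j\preceq\bI$.

Let $M_j$ be prefix-free with mean length at most $NR_j$, and let $h$ denote differential entropy on the columns $\Lambda_j$. As $\bE_j$ is independent of $(\bV,\omega)$,
$$NR_j\ge H(M_j\mid\bV,\omega)\ge I(\bE_j;\hat\bE_j)\ge h(\bE_j)-h(\bE_j-\hat\bE_j)\ge-\frac N2\ln\det(\bI-\bF_j).$$
The last step uses subadditivity of entropy over the $N$ rows, the Gaussian bound for each row, and concavity of $\ln\det$. Together with $t\le-\ln(1-t)$, this proves \eqref{converse.rate}. If $\bV={\bf 0}$ and $M_j$ is linear, then for each $\omega$ the matrix $\hat\bE_j$ is an orthogonal projection of $\bE_j$ onto a space of dimension at most $\rho N$. Hence $\tr\bF_j\le\rho$.

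Fix $\Gamma$ and $\bu$, and set $\bz=\sum_{j\in\Gamma}\bE_j\bu-\varkappa\sigma^2\bV\bu$. We claim that
\begin{equation}\label{score.eq}
\Ex\langle\hat\by_\Gamma-\bV\one,\bz\rangle=N\sigma^2\one^T\bu .
\end{equation}

In case (a), change the $p$-th row of $\bV$ from ${\bf 0}$ to $t\bu^T$. For small $t$, the $p$-th entry of $\hat\by_\Gamma$ then has mean $t\,\one^T\bu$. The Gaussian likelihood ratio of $(\bV_j)_{j\in\Gamma}$ is differentiable in $L^2$ at $t=0$, with derivative $z_p/\sigma^2$. Since $\hat\by_\Gamma$ is square integrable, $\Ex\,\hat y_{\Gamma,p}z_p=\sigma^2\one^T\bu$. Summing over $p$ gives \eqref{score.eq}.

In case (b), the covariance of $\bz$ with $\bv_{jl}$ is $(\sigma^2u_l-\sigma^2u_l)\bI={\bf 0}$ for $j\in\Gamma$ and $l\in\Lambda_j$. These variables are jointly Gaussian and independent of $\omega$, so $\bz$ is independent of $\hat\by_\Gamma$. Thus $\Ex\langle\hat\by_\Gamma,\bz\rangle=0$, while $\Ex\langle\bV\one,\bz\rangle=-N\sigma^2\one^T\bu$. This proves \eqref{score.eq}.

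Given $(\bV,\omega)$, the pairs $(\bE_j,M_j)$ are independent. Hence the conditional mean of $\bz$ given $\bV$, $\omega$ and $(M_j)_{j\in\Gamma}$ is $\hat\bz=\sum_{j\in\Gamma}\hat\bE_j\bu-\varkappa\sigma^2\bV\bu$, and \eqref{score.eq} remains true with $\hat\bz$ in place of $\bz$. The matrices $\hat\bE_j$ are independent and centered given $(\bV,\omega)$, so
$$\Ex\|\hat\bz\|^2=N\sigma^2\big(\bu^T\bF_\Gamma\bu+\varkappa\sigma^2\|\bu\|^2\big).$$
The Cauchy--Schwarz inequality now gives \eqref{converse.eq}.

\section{Proof of Proposition \ref{direct.pr}}\label{direct.app}
We use the Poisson functional representation of Li and El Gamal \cite[proof of Theorem 1]{lielgamal}. Let the seed contain independent samples $Y_1,Y_2,\dots$ from a law $\mathsf Q$, and an independent Poisson process. For every law $\mathsf P\ll\mathsf Q$ one can select an index $K$, as a function of $\mathsf P$ and the seed, such that
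$$Y_K\sim\mathsf P\quad{\rm and}\quad\Ex\ln K\le{\rm KL}(\mathsf P\|\mathsf Q)+2 .$$
The Elias code \cite{elias} writes $K$ as a prefix-free word of at most $\log_2K+2\log_2(1+\log_2K)+1$ bits.

Let $\bB_j$ have $p$ columns, and set $\boldsymbol\Sigma=\bI+\bB_j^T\bB_j$. Let $\mathsf Q$ be the law of an $N\times p$ matrix with independent $\mathcal N({\bf 0},\boldsymbol\Sigma)$ rows. Given $\bV_j$, let $\mathsf P$ be the law of $\bV_j\bB_j+{\bf Z}$ with ${\bf Z}$ standard Gaussian. Then
$${\rm KL}(\mathsf P\|\mathsf Q)=\frac N2\ln\det\boldsymbol\Sigma+\frac12\tr\big(\boldsymbol\Sigma^{-1}(N\bI+\bB_j^T\bV_j^T\bV_j\bB_j)\big)-\frac{Np}2 .$$
By \eqref{admissible.def}, the mean of this quantity is at most $\frac N2\ln\det\boldsymbol\Sigma$. The worker broadcasts $K$, and Jensen's inequality gives the rate in \eqref{direct.eq}.

Use independent parts of the seed for different workers. A decoder then obtains the matrices $\bV_j\bB_j+{\bf Z}_j$, $j\in\Gamma$, where the ${\bf Z}_j$ are standard Gaussian, independent of each other and of the input. It outputs
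$$\hat\by_\Gamma=\sum_{j\in\Gamma}(\bV_j\bB_j+{\bf Z}_j)\ba_{\Gamma,j}.$$
As $\Ex\bV_j\bB_j=\bV\bB_j$, the mean is $\bV\one$. The variances of the independent terms add up, and \eqref{admissible.def} bounds their sum by $ND_\Gamma$.

\section{Proof of Proposition \ref{test.pr}}\label{test.app}
Identify the blocks with the $r$-element sets $S\subset[n]$. Set $y_0=y$ and $y_i=\alpha/\sqrt{c_i}$ for $1\le i\le s$. Let $w_0,\dots,w_s$ solve the triangular system
$$\sum_{h=i}^sw_h\binom hi\Big/\binom si=y_i,\quad0\le i\le s,$$
and define
$$\bu_T(S)=\sum_{h=0}^s\frac{w_h\,(r-1-h)!}{\binom sh\,n^{r-h}}\binom{\#(S\cap T)}h .$$
By \eqref{identity.eq}, as $n\to\infty$,
$$\one^T\bu_T=\sum_{h=0}^s\frac{w_h(r-1-h)!}{n^{r-h}}\binom{n-h}{r-h}\longrightarrow\sum_{h=0}^s\frac{w_h}{r-h}=\frac1r\sum_{i=0}^sc_iy_i=\frac{y+\alpha\beta}r .$$

Fix $j$ and a vector $\bz\in\R^m$ supported on $\Lambda_j$. For $\xi\in[n]^{r-1}$, set $\phi(\xi)=\bz(\{j,\xi_1,\dots,\xi_{r-1}\})$ if this set has $r$ elements, and $\phi(\xi)=0$ otherwise. Expectations below are over independent uniform arguments in $[n]$. Each $S\ni j$ occurs with probability $(r-1)!/n^{r-1}\le1/m_j$, so
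\begin{equation}\label{phi.eq}
\Ex\phi^2\le\|\bz\|^2/m_j\quad{\rm and}\quad(\Ex\phi)^2\le(\one^T\bz)^2/m_j^2 .
\end{equation}
The symmetric function $\phi$ has the Hoeffding decomposition \cite{hoeffding}
$$\phi(\xi)=\sum_{I\subset[r-1]}\phi_{\#I}(\xi_I),$$
where $\phi_0=\Ex\phi$, and $\phi_i$, $i\ge1$, is symmetric with mean zero in each argument. The terms are orthogonal, so $\Ex\phi^2=\sum_i\binom{r-1}i\Ex\phi_i^2$.

Let $\phi^{(h)}$ be the function of $h$ arguments obtained by averaging $\phi$ over the other $r-1-h$. For $\eta\in[n]^s$, set
$$\psi(\eta)=\sum_{h=0}^s\frac{w_h}{\binom sh}\sum_{H\subset[s],\,\#H=h}\phi^{(h)}(\eta_H).$$
We have $\phi^{(h)}(\eta_H)=\sum_{I\subset H}\phi_{\#I}(\eta_I)$, and a fixed $i$-element set lies in a fraction $\binom hi/\binom si$ of the sets $H$. Hence $\psi(\eta)=\sum_{I\subset[s]}y_{\#I}\phi_{\#I}(\eta_I)$. Since $y_i^2\binom si=\alpha^2\binom{r-1}i$ for $1\le i\le s$,
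\begin{equation}\label{psi.eq}
\Ex\psi^2=y^2\phi_0^2+\alpha^2\sum_{i=1}^s\binom{r-1}i\Ex\phi_i^2\le\alpha^2\Ex\phi^2+(y^2-\alpha^2)(\Ex\phi)^2 .
\end{equation}

If $\eta$ lists an $s$-element set $T\not\ni j$, then
$$\phi^{(h)}(\eta_H)=\frac{(r-1-h)!}{n^{r-1-h}}\sum_{S\supset\eta_H}\bz(S),$$
and so $\psi(\eta)=n\,\bu_T^T\bz$. Each such $T$ is listed by $s!$ tuples. By \eqref{phi.eq} and \eqref{psi.eq},
$$\binom ns^{-1}\sum_{T\not\ni j}(\bu_T^T\bz)^2\le\frac{n^s}{s!\binom ns}\cdot\frac{\Ex\psi^2}{n^2}\le\frac{1+o(1)}{n^2m_j}\Big(\alpha^2\|\bz\|^2+(y^2-\alpha^2)\frac{(\one^T\bz)^2}{m_j}\Big).$$
Write $\bF_j$ as a sum of matrices $\bz\bz^T$, add these inequalities, and then sum over $j$. As $nm_j=rm$, this proves \eqref{test.eq}.

\section{Proof of Proposition \ref{exact.pr}}\label{exact.app}
We use two facts about a standard Gaussian $p\times q$ matrix $\bG$. With probability at least $1-2e^{-t^2/2}$, its $\min(p,q)$ singular values lie between $|\sqrt p-\sqrt q|-t$ and $\sqrt p+\sqrt q+t$ \cite{davidson}. If $p\ge q+2$, then $\Ex(\bG^T\bG)^{-1}=\bI/(p-q-1)$, which is the mean of the inverse Wishart law.

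Set $q=s\ell+\lfloor3d\ell/4\rfloor$. Let $\bG_0$, of size $N\times q$, and $\bG_1,\dots,\bG_n$, of size $\ell\times q$, be independent standard Gaussian matrices. For $\#T\le s$, choose a matrix ${\bf K}_T$ with $q-s\ell$ orthonormal columns in $\bigcap_{j\in T}\ker\bG_j$, as a function of these $\bG_j$ only. With ${}^\dagger$ denoting the pseudoinverse, define
$${\bf P}_T={\bf K}_T(\bG_0{\bf K}_T)^\dagger,\qquad\bA_{T,j}=(\bG_j{\bf P}_T)^T,\qquad\bB_{j,S}=\bG_j\Big(\sum_{i\in S}\bG_i^T\bG_i\Big)^{-1}\bG_0^T .$$
For large $N$ we have $N\le q-s\ell$ and $q+2\le r\ell$. Thus, almost surely, the inverses exist and $\bG_0{\bf P}_T=\bI$. As $\bA_{T,j}={\bf 0}$ for $j\in T$, we obtain $\sum_{j\in S\setminus T}\bA_{T,j}\bB_{j,S}=(\bG_0{\bf P}_T)^T=\bI$.

The matrix $\bG_0{\bf K}_T$ is standard Gaussian, with $N\le d\rho_0N/2$ rows and $(3/4-o(1))d\rho_0N$ columns. Since $\sqrt{3/4}-\sqrt{1/2}>1/7$, we have $\|{\bf P}_T\|\le7/\sqrt{d\rho_0N}$ with probability tending to one. For $j\notin T$, the matrix $\bG_j$ is independent of ${\bf P}_T$, whose range has dimension $N$. As $\ell\le2N$, we also have $\|\bA_{T,j}\|\le3\sqrt N\|{\bf P}_T\|$ with probability tending to one. There are finitely many pairs $(T,j)$, so the bound on $\|\bA_{T,j}\|$ holds for all of them with probability tending to one.

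Finally, $r\ell-q\ge d\ell/4$ gives
$$\Ex\sum_{j\in S}\|\bB_{j,S}\|_F^2=\frac{Nq}{r\ell-q-1}\le(4+o(1))\frac{rN}d .$$
By Markov's inequality, the average over $S$ is at most $9rN/d$ with probability at least $1/2$ for large $N$. Hence some realization has all three properties.

\end{document}
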